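# A Three-to-One Law for Finetuning on Well-Known and Lesser-Known Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Finetuning on lesser-known facts can hide knowledge that a model has stored, and mixing in well-known facts has been observed to reduce the damage. We ask how many well-known facts are needed. In the one-layer transformer of Ghosal et al. (2024), with values and attention trained jointly by gradient flow, the answer is three for each lesser-known fact. Suppose that $m$ lesser-known facts sharing an answer are mixed with $h$ sufficiently salient facts that have other answers. We prove that the bias added to held-out predictions at time $t$ has exact order

$$(\log t)^{(3m+1-h)/(m+h+1)}.$$

Every stored fact is eventually extracted if $h\ge 3m+2$, and every held-out question eventually receives the same answer if $h\le 3m$. For $m<h\le 3m$ this failure occurs *even though attention on the subject tends to one*. Oversampling the well-known facts does not move the threshold, whereas a curriculum reduces the number needed to one. One-sided bounds with the same threshold hold for more general finetuning sets.

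## 1 Introduction

The facts used to finetune a language model affect which other facts it can recall. Ghosal et al. (2024) show that finetuning on lesser-known facts lowers accuracy on held-out questions. They explain this through *attention imbalance*: a gradient step on a poorly stored fact moves attention from the subject to the prompt token, and a step on a well stored fact moves it back. They also find that a random half of the data performs almost as well as the most popular half, and suggest that popular facts offset unpopular ones. At what rate does one kind of fact offset the other?

A single gradient step cannot settle this, because the facts compete throughout training. One might expect the rate to depend on how salient the facts are, or on how often each is sampled. One might also expect that the well-known facts have done their job once attention returns to the subject.

We find that these expectations fail in the long run. Consider the lesser-known data of the PopQA-Controlled experiment of Ghosal et al., in which all questions about a relation have the same answer. For $m$ such facts, mixed with sufficiently salient facts that have other answers, it takes $m+1$ well-known facts to return attention to the subject. It takes $3m+2$ to recover the stored knowledge.

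The mechanism resembles a vote. On each training question, the log-odds of attending to the subject approach $+2\log\log t$ or $-2\log\log t$, up to a bounded error. The log-odds on a held-out question equal the sum of these $n=m+h$ numbers divided by $n+1$. Meanwhile the value vector of the prompt grows like $\log t$. To silence the prompt, the vote must outrun this growth:

$$\frac{2(h-m)}{m+h+1}>1,\qquad\text{that is,}\qquad h>3m+1 .$$

In Section 3 we make this precise for the full multiclass loss, with all weights trained. We then show that no other choice of answers for the well-known facts beats three to one. Conversely, $3m+2$ well-known facts with new answers offset *any* $m$ facts along a sequence of checkpoints. Finally, we prove that the curriculum proposed as future work by Ghosal et al. succeeds with a single well-known fact.

## 2 Preliminaries and Setup

**Model.** We use the one-layer transformer of Ghosal et al. with one relation, whose prompt token is $p$. The token embeddings $\phi(\cdot)$ are the standard basis vectors. For a subject $s$, write

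$$u_s=W_V\phi(s),\quad v=W_V\phi(p),\quad k_s=\phi(s)^\top W_{KQ}\phi(p),\quad q=\phi(p)^\top W_{KQ}\phi(p).$$

On the question $(s,p)$, the attention weights and output logits are

$$\alpha_s=\frac1{1+e^{q-k_s}},\qquad \beta_s=1-\alpha_s,\qquad z_s=\alpha_su_s+\beta_sv .$$

The model answers with $\arg\max z_s$.

**Salience.** For a vector $x$, let $\operatorname{osc}x=\max_yx_y-\min_yx_y$ and $\operatorname{mar}(x,a)=x_a-\max_{y\ne a}x_y$. We call $\operatorname{mar}(u_s(0),a)$ the *salience* of the fact $(s,a)$. This is the salience of Ghosal et al. measured against the best competing token. A fact is *stored* if its salience is positive.

**Finetuning.** A finetuning set consists of $n$ facts $(s_i,a_i)$ with distinct subjects and sampling weights $w_i\ge1$. We abbreviate the subscript $s_i$ to $i$. We run gradient flow in $W_V$ and $W_{KQ}$ on

$$\mathcal L=\sum_{i=1}^nw_i\,\ell(z_i,a_i),\qquad \ell(z,a)=-\log\operatorname{softmax}(z)_a .$$

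The prompt is unseen in pretraining, so we start from $q=0$ and $k_s=0$ for all $s$. The initial value matrix is arbitrary. Constants in $O(\cdot)$ and $\asymp$ may depend on the data and the initial weights, but not on $t$.

**Prompt Bias.** A held-out subject $s$ receives no gradient. It therefore has attention odds $\alpha_s/\beta_s=e^{-q}$, and the model answers it with

$$\arg\max\,\big(u_s(0)+e^{q}v\big).$$

We call $B(t)=e^{q}\operatorname{osc}v$ the *prompt bias*. A held-out fact is answered correctly whenever its salience exceeds $B(t)$. Hence $B(t)\to0$ implies that every stored held-out fact is eventually extracted.

## 3 Theoretical Analysis of Mixed Finetuning Data

We first compute the prompt bias from the way in which the training facts are fitted (Section 3.1). We then determine how a mixed dataset is fitted (Section 3.2), and turn to more general datasets and to curricula (Sections 3.3 and 3.4). All proofs are in Appendix A.

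### 3.1 Each Fact Casts One Vote

The training margins grow like $\log t$ (Lemma A.2). We classify facts by which token supplies this growth.

**Definition 3.1 (Shortcut and Recall Facts).** Fact $i$ is a *shortcut fact* if $\operatorname{osc}u_i=o(\log t)$. It is a *recall fact* if $\max_y(v_{a_i}-v_y)=o(\log t)$.

A shortcut fact is fitted through the prompt, and a recall fact through its subject. All shortcut facts in a run have the same answer (Lemma A.3).

**Theorem 3.2 (One fact, one vote).** *Suppose that the finetuning set consists of $m$ shortcut facts and $h$ recall facts, and let $n=m+h$. Then $\alpha_i\asymp(\log t)^{-2}$ on shortcut facts and $\beta_i\asymp(\log t)^{-2}$ on recall facts. On held-out subjects,*

$$\frac{\alpha_s}{\beta_s}\asymp(\log t)^{2(h-m)/(n+1)}. \tag{1}$$

*If $m\ge1$ and $a$ is the shortcut answer, then for every token $y\ne a$,*

$$e^q(v_a-v_y)\asymp B(t)\asymp(\log t)^{(3m+1-h)/(n+1)}. \tag{2}$$

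*If $m=0$, then $v$ stays bounded and $B(t)=O\big((\log t)^{-2n/(n+1)}\big)$.*

*The hypothesis holds whenever $\alpha_i\to0$ on the facts with one given answer and $\alpha_i\to1$ on all the others.*

The exponents do not involve the saliences, the sampling weights or the vocabulary size. These quantities matter only through which way each fact votes.

### 3.2 The Three-to-One Law

We now give conditions on the pretrained weights that decide the votes.

**Definition 3.3 (Lesser-Known Block).** A *lesser-known block* is a set of $m\ge2$ facts, with weight one and a common answer $a$, that satisfies either condition below at time $0$.

1. No subject favors $a$ more than the prompt does: $u_{ia}-u_{iy}\le v_a-v_y$ for all $i$ and $y$.
2. For some $\sigma$, the vectors $v$ and $u_i$ all have oscillation at most $\sigma$, and $m\ge m_0(\sigma)$. The function $m_0$ is constructed in Lemma A.7.

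The first condition includes subjects about which nothing is stored. The second allows correctly stored facts of any bounded strength, provided there are enough of them.

**Theorem 3.4 (Three-to-one law).** *Fix $v(0)$, a lesser-known block of size $m$ with answer $a$, a number $h\ge0$, and weights for $h$ further facts. There is an $S_0$ such that, if these facts have salience at least $S_0$ and answers other than $a$, then finetuning on all $n=m+h$ facts satisfies (1) and (2). The long-run outcomes are as follows.*

| Well-known facts | Held-out attention on the subject | Held-out answers at all late times |
|---|---|---|
| $h<m$ | tends to $0$ | always $a$ |
| $h=m$ | bounded away from $0$ and $1$ | always $a$ |
| $m<h\le3m$ | tends to $1$ | always $a$ |
| $h=3m+1$ | tends to $1$ | biased toward $a$, with $B\asymp1$ |
| $h\ge3m+2$ | tends to $1$ | correct on every stored fact |

Equivalently, the bias vanishes exactly when $m<(n-1)/4$. We highlight two consequences.

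**Hidden Knowledge with Full Subject Attention.** In the third row, the training loss tends to zero and held-out attention concentrates on the subject, yet the answer does not depend on the subject. Attention maps alone therefore cannot certify that the damage has been repaired. This regime cannot be seen with a fixed value matrix.

**Distinct Facts Are What Count.** Giving $3m$ well-known facts a sampling weight of one million each does not prevent the collapse. Using $3m+2$ of them with weight one does.

### 3.3 More General Finetuning Sets

Theorem 3.4 prescribes the answers in both groups. The next two results show that the threshold does not come from this choice. The first holds for every dataset and every initial value matrix.

**Theorem 3.5 (Three to one is necessary).** *Suppose that a run on $n$ facts has at least $m\ge1$ shortcut facts, with answer $a$. Let $h$ be the number of training facts whose answer is not $a$. If $h\le3m$, then*

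$$\limsup_{t\to\infty}\frac{B(t)}{(\log t)^{(3m+1-h)/(n+1)}}>0,$$

*and at arbitrarily late times every held-out question is answered with $a$. This applies to a lesser-known block of size $m$ combined with any fixed number of sufficiently salient facts, of which at most $3m$ have an answer other than $a$.*

In particular, well-known facts that share the shortcut answer cannot make up a shortfall, however many are added. Trained alone, sufficiently salient facts give $B\to0$ (Lemma A.6 and Theorem 3.2). In this setting the well-known subset extracts every stored fact in the limit and the whole dataset does not. Ghosal et al. observe an advantage of this kind on MMLU.

**Theorem 3.6 (Three to one suffices along checkpoints).** *Fix $v(0)$ and any $m\ge1$ facts, with arbitrary answers, weights and pretrained vectors. Add $h$ sufficiently salient facts, with fixed weights, whose answers do not occur among the first $m$. Then*

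$$\liminf_{t\to\infty}\frac{B(t)}{(\log t)^{(3m+1-h)/(m+h+1)}}<\infty .$$

*If $h\ge3m+2$, then at arbitrarily late times every stored held-out fact is answered correctly.*

For $m\ge2$, Theorems 3.4 and 3.6 show that $3m+2$ is exactly the number of well-known facts needed to force $\liminf B=0$ against the worst set of $m$ facts.

### 3.4 A Curriculum Needs Only One Fact

In a mixture, very salient facts have small gradients at first, so the lesser-known facts take the shortcut unopposed. Changing the order prevents this.

**Theorem 3.7 (Curriculum).** *Finetune on one sufficiently salient fact until time $T_1$. Then add any fixed collection of further facts and continue on all $n$ of them. If $T_1$ is large enough, depending on the collection, then every fact is a recall fact and*

$$B(t)=O\big((\log t)^{-2n/(n+1)}\big).$$

## 4 Related Works

**Finetuning on Unfamiliar Knowledge.** The model, the notion of salience, the shortcut mechanism and the suggestion of a curriculum are due to Ghosal et al. (2024). Their finetuning theorem gives the sign of one attention update. Kang et al. (2024), Gekhman et al. (2024) and Kaplan et al. (2026) study empirically how unfamiliar examples cause hallucination. Palit et al. (2026) show that new facts with concentrated answers can hide old facts through a common shift, which normalization can later withdraw. They derive a leading-order equation for this shift in an associative memory. Our prompt bias is a shift of this kind. We determine its exact order under softmax attention, and the composition of the data at which it is withdrawn.

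**Training Dynamics of Factual Recall.** Nichani et al. (2024) identify a transient stage in which linear attention predicts from the relation alone. Xu and Chen (2025) analyze pretraining and a finite period of finetuning, and relate extraction to the coverage of relation templates. Huang et al. (2026) analyze finetuning for in-context recall. To our knowledge, no earlier work gives a rate at which well-known facts offset lesser-known ones.

**Implicit Bias of Attention.** Tarzanagh et al. (2023) and Vasudeva et al. (2024) prove that attention converges to max-margin token selection. Closest to our analysis, Varre et al. (2026) train values jointly with a single score vector and prove that attention becomes one-hot at a logarithmically slow rate. In our setting, facts polarize in opposite directions and interact through a shared score. The threshold comes from matching upper and lower rates for all of them at once. Lemma A.2 adapts the normalized-margin argument of Lyu and Li (2020). That sampling weights can lose their effect on separable data is known from Soudry et al. (2018) and Byrd and Lipton (2019).

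## 5 Discussion

In this model, once some facts have taken the shortcut, long-run factuality is governed by a count of distinct facts. The count needed to restore correct answers is about three times the count needed to restore attention.

Our results concern one relation, orthogonal embeddings and unregularized gradient flow, and we have run no experiments on language models. The level $S_0$ is not explicit. The rates are powers of $\log t$, so they appear slowly. They become powers of time when the gradient is divided by the loss, since that flow has the same trajectory and $\int_0^t\mathcal L\asymp\log t$. Finally, Theorems 3.5 and 3.6 control sequences of checkpoints. We have not proved that their bounds hold at all late times, as those of Theorems 3.2, 3.4 and 3.7 do.

## A Theory Appendix

### A.1 Notations and Setup

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $P_i=\operatorname{softmax}(z_i)$, $\ell_i=\ell(z_i,a_i)$, $d_i=k_i-q$ and $G=\|\nabla\mathcal L\|$. Define

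$$r_i=w_i(\phi(a_i)-P_i),\qquad \lambda_i=w_i(1-P_{ia_i}),\qquad \pi_{iy}=\frac{P_{iy}}{1-P_{ia_i}}\quad(y\ne a_i).$$

Then $\langle r_i,x\rangle=\lambda_iM_i(x)$, where $M_i(x)=\sum_{y\ne a_i}\pi_{iy}(x_{a_i}-x_y)$ is an average of the *gaps* $x_{a_i}-x_y$. The flow is

$$\dot u_i=\alpha_ir_i,\qquad \dot v=\sum_i\beta_ir_i,\qquad \dot q=-\sum_i\dot k_i,$$

$$\dot k_i=\alpha_i\beta_i\lambda_iM_i(u_i-v)=\alpha_i\lambda_iM_i(u_i-z_i)=\beta_i\lambda_iM_i(z_i-v). \tag{3}$$

It exists for all time because $\int G^2\le\mathcal L(0)$. It preserves the identities

$$q=-\sum_ik_i=-\frac1{n+1}\sum_id_i. \tag{4}$$

Lemmas A.1–A.5 and the proof of Theorem 3.2 apply to any initial state that satisfies (4).

Put $X_i(t)=\int_0^t\alpha_i\lambda_i$. Each gap of $u_i$ has derivative $\alpha_i\lambda_i(1+\pi_{iy})$. It is therefore increasing, and its total increase lies between $X_i$ and $2X_i$. Also, $\operatorname{osc}u_i$ grows at rate at most $2\alpha_i\lambda_i$.

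We will use the identity $\alpha_ie^{q}=\beta_ie^{k_i}$ and the relations

$$\langle r_i,x-z_i\rangle\ge w_i\big(\ell_i-\ell(x,a_i)\big),\qquad \langle r_i,z_i\rangle=w_i\big(\operatorname{Ent}(P_i)-\ell_i\big). \tag{5}$$

The first is convexity of $\ell$. In the second, $\operatorname{Ent}$ is Shannon entropy.

Finally, define the smoothed margin $\Lambda=-\log(e^{\mathcal L}-1)$ and put $\nu=1-e^{-\mathcal L}=1/(1+e^\Lambda)$. Then $\dot\Lambda=G^2/\nu>0$. When $\Lambda>0$, that is, when $\mathcal L<\log 2$, we have

$$\operatorname{mar}(z_i,a_i)\ge\Lambda,\qquad \nu\le\sum_i\lambda_i\le\mathcal L\le2\nu,\qquad \lambda_i\le w_i\ell_i\le2\lambda_i. \tag{6}$$

The first bound follows from $\operatorname{mar}(z_i,a_i)\ge-\log(e^{\ell_i}-1)$. The others follow from $\lambda_i=w_i(1-e^{-\ell_i})$, the concavity of $1-e^{-x}$, and $w_i\ge1$.

### A.2 Results on Margin Growth

**Lemma A.1 (The loss vanishes).** *We have $\mathcal L(t)\to0$.*

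*Proof.* Suppose that $\mathcal L\ge\delta>0$ for all time, and put $\epsilon=\delta/(8n)$.

If $X_i(\infty)=\infty$, the gaps of $u_i$ diverge, and we set $N_i=0$ and $\hat k_i=k_i$. Otherwise, choose $N_i\ge0$ with $w_i\ell(u_i(0)+N_i\phi(a_i),a_i)\le\epsilon$, and set $\hat k_i=k_i-N_i(X_i(\infty)-X_i)$. In both cases, at late times,

$$w_i\ell(u_i+N_i\phi(a_i),a_i)\le\epsilon,\qquad 1\le e^{k_i-\hat k_i}\le2 .$$

By (3) and (5),

$$\tfrac{d}{dt}\hat k_i=\alpha_i\langle r_i,u_i+N_i\phi(a_i)-z_i\rangle\ge\alpha_i(w_i\ell_i-\epsilon).$$

Hence $\Phi=\sum_ie^{-\hat k_i}$ satisfies both

$$\dot\Phi\le\epsilon\Phi\qquad\text{and}\qquad\dot\Phi\le-e^{-q}\Big(\sum_i\beta_iw_i\ell_i-2n\epsilon\Big).$$

Call a time *bad* if $\sum_i\alpha_iw_i\ell_i>\delta/2$. The loss is bounded, so $\alpha_iw_i\ell_i\le C\alpha_i\lambda_i\le CG$. Since $\int G^2<\infty$, the bad times have finite measure. At every other late time, $\dot\Phi\le-e^{-q}\delta/4$.

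It follows that $\Phi$ is bounded. Thus the $k_i$ are bounded below, and $q$ is bounded above by (4). Then $\dot\Phi\le-c$ outside a set of finite measure, on which $\dot\Phi\le C$. This contradicts $\Phi>0$. ∎

**Lemma A.2 (Scales).** *As $t\to\infty$, we have $\Lambda\asymp\log t\asymp\int_0^t\mathcal L$. The vectors $v$ and $u_i$ are $O(\Lambda)$, and $k_i=o(\Lambda)$. At late times,*

$$\lambda_i\le C\dot\Lambda,\qquad|\dot k_i|\le C\alpha_i\beta_i\Lambda\dot\Lambda. \tag{7}$$

*Proof.* By Lemma A.1, $\Lambda\to\infty$. Let $\rho^2=\|v\|^2+\sum_i\|u_i\|^2$. By (6), $\rho\dot\rho=\sum_i\langle r_i,z_i\rangle\ge\nu\Lambda$. Since $G^2\ge\dot\rho^2+\sum_i\dot k_i^2$,

$$\frac d{dt}\log\frac\Lambda\rho=\frac{G^2}{\nu\Lambda}-\frac{\dot\rho}\rho\ge\frac{\sum_i\dot k_i^2}{\nu\Lambda}.$$

We also have $\Lambda\le2\rho$ by (6). Therefore $\rho\asymp\Lambda$ and $\int^\infty\dot k_i^2/(\nu\Lambda)<\infty$.

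Now $c\nu\le\dot\rho\le G\le C\nu\Lambda$, so $c\nu\le\dot\Lambda\le C\nu\Lambda^2$. Together with (3) and (6), this gives (7). Integrating with $\nu=1/(1+e^\Lambda)$ gives $\Lambda\asymp\log t$. Since also $\dot\rho\le C\nu$, we have $\int_0^t\mathcal L\asymp\rho$. Finally, $\int_T^t\nu\Lambda\le C\Lambda(t)^2$, so Cauchy–Schwarz gives

$$|k_i(t)-k_i(T)|\le C\Lambda(t)\Big(\int_T^\infty\frac{\dot k_i^2}{\nu\Lambda}\Big)^{1/2}.$$

Taking $T$ large shows that $k_i=o(\Lambda)$. ∎

### A.3 Results on Shortcut and Recall Facts

For a shortcut fact, set $\varepsilon_i=-1$ and $\omega_i=\alpha_i$. For a recall fact, set $\varepsilon_i=1$ and $\omega_i=\beta_i$. In both cases $\omega_i=1/(1+e^{\varepsilon_id_i})$. Write $\tau=\log\Lambda$.

**Lemma A.3 (Both kinds of fact keep receiving gradient).**

*(a) Let $i$ be a shortcut fact with answer $a$. At late times, $\Lambda\le v_a-v_y\le C\Lambda$ for all $y\ne a$. In particular, all shortcut facts have answer $a$. Every fact $j$ with answer $a$ satisfies*

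$$\dot k_j\le C\beta_j\dot\Lambda. \tag{8}$$

*(b) There is an $A>0$ such that every shortcut or recall fact satisfies, for all large $t$ and $\tau_0$,*

$$\varepsilon_i\dot k_i\ge\tfrac12\omega_i\lambda_i\Lambda,\qquad\int_{\tau_0\le\tau\le\tau_0+A}(1-\omega_i)\lambda_i\,dt\ge e^{\tau_0}. \tag{9}$$

*Proof.* (a) Each gap of $z_i$ is at least $\Lambda$. It is a convex combination of a gap of $u_i$, which is $o(\Lambda)$, and the corresponding gap of $v$. Each gap of $v$ is therefore at least the corresponding gap of $z_i$. With Lemma A.2 this proves the first claim, and it shows that $\ell(v,a)\le\ell_i\le2\lambda_i$. If $a_j=a$, then (3) and (5) give

$$\dot k_j\le\beta_jw_j\big(\ell(v,a)-\ell_j\big)\le2w_j\beta_j\lambda_i-\beta_j\lambda_j. \tag{10}$$

With (7), this gives (8).

(b) The first inequality follows from (3), (6) and Definition 3.1. For the second, it suffices to show that $\int_0^t(1-\omega_i)\lambda_i\asymp\Lambda$ and then take $A$ large. The upper bound follows from (7).

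For a recall fact, the gaps of $z_i$ are at least $\Lambda$ and those of $v$ are at most $o(\Lambda)$. The gaps of $u_i$ are then at least $\Lambda$, so $X_i\ge\Lambda/2-C$.

For a shortcut fact, the coordinate sum of $v$ is constant, so part (a) gives $v_a\ge\Lambda/2-C$. On the other hand, $\dot v_a\le\sum_{j:a_j=a}\beta_j\lambda_j$. Integrating (10) and using $k_j=o(\Lambda)$ yields $v_a\le C\int_0^t\lambda_i+o(\Lambda)$. Hence $\int_0^t\lambda_i\ge c\Lambda$. Since $X_i\le\operatorname{osc}u_i+C=o(\Lambda)$, we conclude that $\int_0^t\beta_i\lambda_i\ge c\Lambda$. ∎

The next lemma says that a set of facts cannot make the prompt strongly prefer a token that is not one of their answers. For a subset $O$ of the facts, a token $b$ that is not an answer in $O$, and a token $y\ne b$, define

$$D_{by}^2=(v_b-v_y)_+^2+\sum_{i\in O,\ a_i\ne y}(u_{iy}-u_{ib})_+^2,\qquad D_O=\max_{b,y}D_{by}.$$

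Note that $D_\emptyset=\operatorname{osc}v$.

**Lemma A.4 (Unused answers).** *For $t\ge T$, we have $D_O(t)\le D_O(T)+2\sum_{j\notin O}\int_T^t\beta_j\lambda_j$.*

*Proof.* Put $\delta=v_b-v_y$ and $\delta_i=u_{iy}-u_{ib}$. A fact $i\in O$ with $a_i\ne y$ contributes

$$-w_i(P_{ib}-P_{iy})\big((\beta_i\delta)_+-(\alpha_i\delta_i)_+\big)$$

to the derivative of $D_{by}^2/2$. This is nonpositive, because $P_{ib}-P_{iy}$ has the sign of $z_{ib}-z_{iy}=\beta_i\delta-\alpha_i\delta_i$. A fact $i\in O$ with $a_i=y$ contributes $\delta_+\beta_i(r_{ib}-r_{iy})\le0$. A fact $j\notin O$ contributes at most $2\delta_+\beta_j\lambda_j\le 2D_{by}\beta_j\lambda_j$. Integrating proves the lemma. ∎

### A.4 Proof of Theorem 3.2

Let $\xi_i=\varepsilon_id_i-2\tau$. The main task is to show that every $\xi_i$ is bounded.

**Step 1: A potential.** Put $\gamma=2(h-m)/(n+1)$, so that $|\gamma|<2$. Define

$$\tilde k_i=k_i-(2\varepsilon_i-\gamma)\tau,\qquad\tilde q=q+\gamma\tau,\qquad W=\tfrac12\Big(\tilde q^2+\sum_i\tilde k_i^2\Big).$$

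Then $\tilde q=-\sum_i\tilde k_i$ and $\tilde k_i-\tilde q=\varepsilon_i\xi_i$. These relations determine $(\tilde k,\tilde q)$ linearly from $\xi$ and conversely, so $W\asymp\|\xi\|_1^2$. Differentiating gives

$$\frac{dW}{d\tau}=\sum_i\xi_i(f_i-\theta_i),\qquad f_i=\varepsilon_i\frac{dk_i}{d\tau},\qquad\theta_i=2-\varepsilon_i\gamma>0 .$$

By (7) and (9), $0\le f_i\le C\omega_i\Lambda^2\le Ce^{-\xi_i}$. Since $x_+e^{-x}\le1$, for every $R>0$ we have

$$\xi_if_i\le-Rf_i+Ce^R. \tag{11}$$

**Step 2: A lagging score forces movement.** Fix a late window $[\tau_0,\tau_0+A]$. Let $\Delta=\sum_i\int f_i\,d\tau$ be the total movement of the $k_i$ in this window. By (4), throughout the window,

$$|\xi_i(\tau)-\xi_i(\tau_0)|\le2\Delta+2A. \tag{12}$$

Let $E=\max_i(-\xi_i(\tau_0))_+$. We claim that $E\le C(\Delta+1)$.

This is clear if $E\le4\Delta+4A$. Otherwise, (12) shows that some $i$ has $\xi_i\le-E/2$ throughout the window. For this fact, $\omega_i\ge\frac12\min\{1,e^{E/2-2\tau_0-2A}\}$. The two inequalities in (9) now give

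$$\Delta\ge\tfrac12\int\omega_i\lambda_i\Lambda\,dt\ge\tfrac14\min\{e^{2\tau_0},e^{E/2-2A}\}\ge cE .$$

The last step uses $E=o(e^{\tau_0})$, which follows from Lemma A.2. This proves the claim.

**Step 3: The potential is bounded.** By (11), (12) and Step 2,

$$\begin{aligned}W(\tau_0+A)-W(\tau_0)&\le-R\Delta+Ce^R-A\sum_i\theta_i\xi_i(\tau_0)+C(\Delta+1)\\&\le-R\Delta+Ce^R-c\|\xi(\tau_0)\|_1+C(\Delta+1).\end{aligned}$$

The constants do not depend on $R$ or $\tau_0$. Fixing $R$ large, we obtain

$$W(\tau_0+A)\le W(\tau_0)+C-c\sqrt{W(\tau_0)} .$$

Across a window, $W$ therefore increases by at most $C$, and it decreases if it starts above $(C/c)^2$. It is bounded on one initial window by continuity, so it is bounded for all time.

**Step 4: Conclusion.** We have shown that $d_i=2\varepsilon_i\log\Lambda+O(1)$. Hence $\omega_i\asymp\Lambda^{-2}$, and (4) gives $e^{-q}\asymp\Lambda^\gamma$. This is (1).

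If $m\ge1$, Lemma A.3(a) gives (2), because $1-\gamma=(3m+1-h)/(n+1)$. If $m=0$, then $\|\dot v\|\le C\Lambda^{-2}\dot\Lambda$ by (7). Thus $v$ is bounded and $B=O(\Lambda^{-\gamma})$.

For the last sentence of the theorem, let $O$ be the set of facts with the given answer. By (7), $X_i=o(\Lambda)$ for $i\in O$, so these are shortcut facts. By (7) and Lemma A.4, $D_O=o(\Lambda)$, so the others are recall facts. ∎

### A.5 Results on How Facts Are Fitted

We first show that the type of a fact can be certified at a finite time. The certificate does not involve the value vectors of the well-known facts, which may be arbitrarily large.

**Lemma A.5 (Finite-time certificate).** *Suppose that $\Lambda(T)>0$ and*

$$\eta:=\frac{\sqrt n}{\Lambda(T)}+\frac{\|v(T)\|+1}{\Lambda(T)^2}<\frac1{16n}.$$

*(a) If $\operatorname{osc}u_i(T)<\Lambda(T)/4$, then $i$ is a shortcut fact.*

*(b) Let the facts be partitioned into sets $O$ and $H$ that have no answer in common. If $D_O(T)<\Lambda(T)/4$, then every fact in $H$ is a recall fact.*

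*Proof.* Let $Q=(\|v\|+1)/\Lambda$. By (3) and (6),

$$\Lambda\sum_i\beta_i\lambda_i\le\sum_i\beta_i\langle r_i,z_i\rangle=\langle\dot v,v\rangle-\dot q\le(\|v\|+1)G .$$

Also $\sum_i\alpha_i\lambda_i=\sum_i\dot u_{ia_i}\le\sqrt n\,G$. Therefore $\nu\le(\sqrt n+Q)G$, which is equivalent to $G\le(\sqrt n+Q)\dot\Lambda$. Consequently, almost everywhere,

$$\dot Q\le\frac{G-Q\dot\Lambda}\Lambda\le\sqrt n\,\frac{\dot\Lambda}\Lambda .$$

With $x=\log(\Lambda(t)/\Lambda(T))$, we obtain

$$J(t):=\int_T^t\frac G\Lambda\le\big(\sqrt n+Q(T)\big)\Big(x+\frac{x^2}2\Big)\le\eta\Lambda(t).$$

The middle expression also shows that $J=o(\Lambda)$.

(a) As long as $\operatorname{osc}u_i\le\Lambda/2$, equation (3) gives $-\dot k_i\ge\alpha_i\lambda_i\Lambda/2$, and so $\alpha_i\lambda_i\le2G/\Lambda$. Then

$$\operatorname{osc}u_i\le\operatorname{osc}u_i(T)+4J<\Lambda/2 .$$

By continuity this holds for all $t\ge T$, and so $\operatorname{osc}u_i=o(\Lambda)$.

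(b) As long as $D_O\le\Lambda/2$, every $j\in H$ has $M_j(v)\le\Lambda/2$. Equation (3) then gives $\beta_j\lambda_j\le2G/\Lambda$. By Lemma A.4,

$$D_O\le D_O(T)+4nJ<\Lambda/2 .$$

Again this persists, and so $D_O=o(\Lambda)$. ∎

**Lemma A.6 (Adding well-known facts).** *Fix $v(0)$, a possibly empty finetuning set $O$ with its pretrained vectors, and the size and weights of a further set $H$. There is an $S_0$ such that the following hold in the run on $O\cup H$, whenever all facts in $H$ have salience at least $S_0$.*

*(a) Every shortcut fact of the run on $O$ alone is still a shortcut fact.*

*(b) If $O$ and $H$ have no answer in common, then every fact in $H$ is a recall fact.*

*Proof.* Let $S\ge0$ be the least salience in $H$, and let $n=|O|+|H|$. If $O$ is empty, then $\Lambda(0)\to\infty$ as $S\to\infty$, and Lemma A.5(b) applies at $T=0$.

Otherwise, consider the run on $O$ alone. In this run $\Lambda\to\infty$ and $\|v\|=O(\Lambda)$ by Lemma A.2, and $D_O$ is nonincreasing by Lemma A.4. Fix a time $T$ at which the strict inequalities of Lemma A.5 hold, with our value of $n$, for $\eta$, for $D_O$ and for all shortcut facts.

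Now consider the run on $O\cup H$ during $[0,T]$. All bounds below are uniform in the answers and pretrained vectors of $H$. The loss is bounded. The vectors $v$ and $u_i$ for $i\in O$ are bounded, because all residuals $r_j$ are bounded. By (5), each $\dot k_j=\beta_j\langle r_j,z_j-v\rangle$ is bounded, so every $\alpha_j\ge c$.

The gaps of $u_j$ increase, so $\operatorname{mar}(z_j,a_j)\ge cS-C$ for $j\in H$. As $S\to\infty$, the quantities $\ell_j$, $r_j$ and $\operatorname{Ent}(P_j)$ therefore tend to zero uniformly on $[0,T]$. By (5), so does $\dot k_j$.

The variables $v$, $q$ and $(u_i,k_i)_{i\in O}$ thus solve the equations of the run on $O$ up to a uniformly vanishing error, within a fixed compact set. By Grönwall's inequality they converge to that run at time $T$, and so does $\Lambda(T)$. For large $S$ the strict inequalities still hold, and Lemma A.5 applies. ∎

**Lemma A.7 (A lesser-known block takes the shortcut).** *There is a function $m_0$ such that, when a lesser-known block is trained alone, all its facts are shortcut facts.*

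*Proof.* For $y\ne a$, let $\Gamma_{iy}=(v_a-v_y)-(u_{ia}-u_{iy})$.

**Condition 1.** Suppose more generally that at some time all $\Gamma_{iy}\ge0$ and all $d_i\le0$. We have

$$\dot\Gamma_{iy}=(\beta_i-\alpha_i)\lambda_i(1+\pi_{iy})+\sum_{j\ne i}\beta_j\lambda_j(1+\pi_{jy}),\qquad\dot k_i=-\alpha_i\beta_i\lambda_i\sum_{y\ne a}\pi_{iy}\Gamma_{iy}.$$

Since $m\ge2$, the first derivative is positive when $d_i\le0$. When all $\Gamma_{iy}>0$, we have $\dot d_i=\dot k_i+\sum_j\dot k_j<0$. The inequalities therefore become strict immediately and remain so.

From some time on, then, $\Gamma_{iy}\ge\delta>0$ and $\beta_i\ge1/2$. This gives $d_i\le C-\delta X_i/2$. If $X_i$ is bounded, so is $u_i$. Otherwise $\alpha_i\to0$, and $X_i=o(\Lambda)$ by (7). In either case $i$ is a shortcut fact.

**Condition 2.** We show that the flow reaches the situation above. Let $Y=\sum_i\int_0^t\beta_i\lambda_i$, and put

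$$Y_0=2\sigma+3,\qquad Y_1=Y_0+9(Y_0^2+1).$$

Run the flow until $Y=Y_1$, or some $X_i=1$, or some $|k_i|=1$. During this period,

$$Y-2\sigma-2\le\Gamma_{iy}\le2Y+2\sigma .$$

The derivative $dq/dY$ is a weighted average of the numbers $\alpha_i\Gamma_{iy}$. Hence $|q|$, $\operatorname{osc}z_i$ and $|\dot k_i|$ are bounded in terms of $\sigma$ alone, and $\beta_i\lambda_i\ge c(\sigma)$. The period therefore lasts at most $Y_1/(mc(\sigma))$. Since also $\dot X_i\le1$, we can choose $m_0(\sigma)$ so that for $m\ge m_0(\sigma)$ it must end with $Y=Y_1$.

When $Y=Y_0$, we have $q\ge-Y_0^2$. From then until the end of the period, $\Gamma_{iy}\ge1$, so $q$ increases. While $q\le1$, we have $dq/dY\ge\min_i\alpha_i\ge1/(1+e^2)>1/9$. Thus $q\ge1$ when $Y=Y_1$. At that time all $d_i\le0$ and all $\Gamma_{iy}\ge1$, as required. ∎

### A.6 Proofs of Theorems 3.4–3.7

We write $f\gg g$ when $f/g\to\infty$.

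*Proof of Theorem 3.4.* By Lemmas A.7 and A.6, the $m$ lesser-known facts are shortcut facts and the $h$ well-known facts are recall facts. Theorem 3.2 gives (1) and (2). The table follows because the held-out prediction is $\arg\max(u_s(0)+e^qv)$. ∎

*Proof of Theorem 3.5.* Let $\kappa=(3m+1-h)/(n+1)$, which lies in $(0,3)$. Suppose that $B=o(\Lambda^\kappa)$. By Lemma A.3(a), $e^q=o(\Lambda^{\kappa-1})$. Select $m$ shortcut facts and consider three groups.

- For each of the $h$ facts with another answer, (7) gives $\frac d{dt}e^{k_j}\le Ce^q\Lambda\dot\Lambda$. Hence $e^{k_j}=o(\Lambda^{1+\kappa})$.
- For each of the $n-m-h$ unselected facts with answer $a$, (8) gives $\frac d{dt}e^{k_j}\le Ce^q\dot\Lambda$. Hence $e^{k_j}=o(\Lambda^\kappa)$.
- For each selected fact, (9) gives $\frac d{dt}e^{-k_i}\ge\frac12e^{-q}\Lambda\beta_i\lambda_i$. Integrating over the window $[\tau-A,\tau]$ and using (9) again gives $e^{-k_i}\gg\Lambda^{3-\kappa}$.

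By (4),

$$e^q=\prod_ie^{-k_i}\gg\Lambda^{m(3-\kappa)-h(1+\kappa)-(n-m-h)\kappa}=\Lambda^{3m-h-n\kappa}=\Lambda^{\kappa-1},$$

which is a contradiction. So $\limsup B/\Lambda^\kappa>0$, and $B$ is unbounded. Lemma A.3(a) gives $e^q(v_a-v_y)\asymp B$ for all $y\ne a$, so the held-out answer is $a$ whenever $B$ is large. The last sentence of the theorem follows from Lemmas A.7 and A.6(a). ∎

*Proof of Theorem 3.6.* By Lemma A.6(b), the added facts are recall facts. Let $n=m+h$ and $\kappa=(3m+1-h)/(n+1)$, which lies in $(-1,3)$. Suppose that $B\gg\Lambda^\kappa$. Since $\operatorname{osc}v=O(\Lambda)$, we have $e^q\gg\Lambda^{\kappa-1}$.

- For each original fact, (7) gives $\frac d{dt}e^{-k_i}\le Ce^{-q}\Lambda\dot\Lambda$. Hence $e^{-k_i}=o(\Lambda^{3-\kappa})$.
- For each added fact, (9) gives $\frac d{dt}e^{k_j}\ge\frac12e^q\Lambda\alpha_j\lambda_j$. Integrating over $[\tau-A,\tau]$ gives $e^{k_j}\gg\Lambda^{1+\kappa}$.

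By (4), $e^q=o(\Lambda^{m(3-\kappa)-h(1+\kappa)})=o(\Lambda^{\kappa-1})$, which is a contradiction. If $h\ge3m+2$, then $\kappa<0$, and so $\liminf B=0$. ∎

*Proof of Theorem 3.7.* By Lemma A.6 with $O=\emptyset$, the first fact is a recall fact when trained alone. By Theorem 3.2, in that run $\|v\|$ is bounded by some $V$, and $k_1=-q\to\infty$. The margin of $u_1$ also diverges. The other facts have $k_i(T_1)=0$, so (4) holds at the switch, and $\min_id_i(T_1)\to\infty$ as $T_1\to\infty$.

Fix $T_2>0$ and consider the interval $[T_1,T_1+T_2]$. On it, the loss and $v$ are bounded independently of $T_1$. By (3) and (5), so are all $\dot d_i$. Hence every $\beta_i$ tends to zero uniformly on this interval as $T_1\to\infty$. In particular, $v$ moves by $o(1)$.

For each new fact, $u_i$ and $z_i$ therefore converge uniformly to the solution of $\dot u=w_i(\phi(a_i)-\operatorname{softmax}(u))$ started from $u_i(0)$. The margin of this solution tends to infinity. Indeed, its gaps increase at rate at least $1-\operatorname{softmax}(u)_{a_i}$, which is bounded below while the margin is bounded.

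By choosing first $T_2$ and then $T_1$ large, we can make $\Lambda(T_1+T_2)$ as large as we wish while keeping $\|v(T_1+T_2)\|\le V+1$. Lemma A.5(b) with $O=\emptyset$ then shows that every fact is a recall fact. Theorem 3.2 with $m=0$ gives the rate. ∎
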